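# The Rank Threshold for Identifiability of the Dictionary-based Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dictionary-based canonical polyadic decomposition (DCPD) of a $K\times L\times M$ tensor, the columns of the second factor are atoms of a known dictionary. Cohen and Gillis showed identifiability for ranks below the spark of the dictionary. We determine how large a rank the spark really allows. If any $k$ atoms are independent, there is an explicit threshold $R^*$, less than $\min(K,M)$ away from $kKM/(K+M-1)$. For every such dictionary and almost all values of the other factors, the DCPD is unique below $R^*$ and has finitely many solutions at $R^*$. Above $R^*$, Vandermonde dictionaries give infinitely many solutions. For almost every complex dictionary with $L\ge K+M-1$, uniqueness holds exactly when $R(K+M-1)<KLM$.

## I. Introduction

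In many source separation problems, the signatures of the sources along one mode come from a library. In spectral unmixing, for instance, the library lists the spectra of known materials. Cohen and Gillis [1] built this knowledge into the canonical polyadic decomposition (CPD), so that a single model both separates the sources and names them.

The names can be trusted only if the decomposition is unique. The main identifiability result for this model [1, Proposition 3] requires fewer sources than the spark of the dictionary, and so at most $L$ sources. Its proof works on one unfolding of the tensor, and the bound does not grow with the other two dimensions.

We show that these dimensions multiply the admissible rank by about $KM/(K+M-1)$. Nothing is assumed about the dictionary except its spark. This matters because a library is given, not drawn at random.

## Outline and contributions

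After defining the threshold $R^*$ and reviewing earlier work, we prove the following.

- For every dictionary of given spark, the DCPD is identifiable for $R<R^*$ and finitely identifiable for $R=R^*$. Vandermonde dictionaries fail at every larger rank (Theorem 1).
- When the spark is at least $K+M$, the threshold equals the parameter count. In this regime we also settle the rank $R=R^*$ for almost every complex dictionary and, under an arithmetic condition, for every dictionary (Theorem 2).
- Wherever we prove identifiability, the best DCPD approximation of slightly noisy data exists and selects the correct atoms (Corollary 1).

## Notation and vocabulary

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The dictionary is $D=[b_1,\dots,b_d]\in\mathbb F^{L\times d}$, and its columns are the **atoms**. Throughout, $k\ge2$ and $\operatorname{spark}(D)>k$, meaning that any $k$ or fewer atoms are linearly independent. We set
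$$n=K+M-1,\qquad P=\lfloor kKM/n\rfloor .$$
The number $n$ is the dimension of the manifold $\Sigma$ of rank-one $K\times M$ matrices. We write $x_+=\max(x,0)$, and $e_i$ denotes a coordinate vector.

A property is **generic** if it holds outside a proper algebraic subset of the complex parameter space. It then holds for almost all complex parameters and almost all real parameters. Uniqueness and finiteness over $\mathbb C$ imply the same over $\mathbb R$, so we prove them over $\mathbb C$.

## II. Dictionary CPD: model and threshold

### A. The model

Fix a set $S\subset\{1,\dots,d\}$ of size $R$ and consider
$$\mathcal T=\sum_{r\in S}a_r\otimes b_r\otimes c_r,\qquad a_r\in\mathbb F^K,\quad c_r\in\mathbb F^M. \tag{1}$$
Write $A=[a_r]$ and $C=[c_r]$. A **DCPD** of $\mathcal T$ is an expression of $\mathcal T$ as a sum of at most $R$ rank-one terms whose second factors are atoms. Any atoms may be used, including repeated ones. Two DCPDs are equal if they have the same terms up to order.

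The model on $S$ is **identifiable** if, for almost all $(A,C)$, the tensor (1) has exactly one DCPD. It is **finitely identifiable** if, for almost all $(A,C)$, there are finitely many.

### B. The threshold

Given integers $u,v\ge0$, divide them as evenly as possible into nonnegative integers:
$$u=u_1+\dots+u_K,\qquad v=v_1+\dots+v_M .$$
Let $H(u,v)$ be the $K\times M$ **table** with entries
$$h_{ij}=(u_i+v_j-k)_+ ,$$
and let $h(u,v)$ be the sum of its entries. We call $u_i$ the **weight** of row $i$. The row is **light** if $u_i=\lfloor u/K\rfloor$ and **heavy** otherwise. The same words apply to columns. With $h(R)=h(R,R)$, define
$$R^*=\max\{R:\ h(R)\le R\}. \tag{2}$$
Dropping the positive parts gives
$$h(u,v)\ge uM+vK-kKM,\quad\text{with equality if } k\le\lfloor u/K\rfloor+\lfloor v/M\rfloor. \tag{3}$$

**Proposition 1.**

(a) $h(R)<R$ for $1\le R<R^*$.

(b) $P-\min(K,M)<R^*\le P$.

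(c) If $k\ge n$, then $R^*=P\ge KM$ and $k\le\lfloor P/K\rfloor+\lfloor P/M\rfloor$.

*Proof.* (a) The increment $h(u+1,v)-h(u,v)$ counts the indices $j$ with $\lfloor u/K\rfloor+v_j\ge k$. It is nondecreasing in both $u$ and $v$, and so is the increment in $v$. Hence $h(R)$ is convex. Since $h(1)=0$,
$$h(R)\le\frac{R-1}{R^*-1}\,R^*<R .$$

(b) By (3), $h(R)\le R$ implies $Rn\le kKM$, so $R^*\le P$. Let $R\le P$ be a multiple of $M$. The integers $u_i+v_j-k$ then take at most two consecutive values, so they are all nonnegative or all nonpositive. Thus $h(R)=(R(K+M)-kKM)_+\le R$. The same holds for multiples of $K$.

(c) Clearly $P\ge KM$. Moreover,
$$\Big\lfloor \frac PK\Big\rfloor+\Big\lfloor \frac PM\Big\rfloor\ge\frac{P+1}K+\frac{P+1}M-2=\frac{(P+1)n}{KM}+\frac{P+1}{KM}-2>k-1 .$$
Equality therefore holds in (3) at $u=v=P$, which gives $h(P)\le P$. ∎

The threshold can be smaller than $P$. For $K=M=8$ and $k=3$, we have $P=12$ and $R^*=11$.

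## III. Related works

### A. Sparse coding

The argument of [1] treats an unfolding of $\mathcal T$ as a joint sparse recovery problem, for which Davies and Eldar [2] give the exact worst-case condition. Cohen [3] later allowed several atoms per column. He proved generic uniqueness for the coding subproblem in which the other factors are known.

### B. Unconstrained and constrained tensor decompositions

A unique CPD yields a unique DCPD [1, Proposition 2], so Kruskal's theorem [4] applies. For generic atoms, so do the generic conditions of [5], [6]. No result on generic uniqueness of the unconstrained CPD can pass its parameter count $KLM/(K+L+M-2)$. When $L$ is large, this is far below $KLM/n$.

Sørensen and De Lathauwer gave sufficient conditions when one factor is known [7], which here would mean knowing $S$. For a Vandermonde factor with generic unknown nodes, they obtained the condition $\lceil R/K\rceil+\lceil R/M\rceil\le L$ [8]. With $k=L$, this reads $h(R)=0$. Our threshold is set by the weaker condition $h(R)\le R$, and the dictionary is arbitrary.

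### C. Secant varieties and joins

A general theorem of Blomenhofer and Casarotti [9, Theorem 3.3] can be applied to the tangent spaces of our model. It gives finite identifiability for generic atoms when $Rn+n(n-1)<KLM$. It gives neither uniqueness nor a guarantee for a prescribed dictionary.

We borrow several ideas from this literature. Splitting one mode into two subspaces is the induction of Abo, Ottaviani and Peterson [10]. Deducing uniqueness from tangent spaces follows Chiantini and Ottaviani [6]. Giving up one unit of rank to pass from finiteness to uniqueness is in the spirit of [11], [12]. The new ingredient is the table $H$, for which the induction can always be continued without loss (Proposition 3).

## IV. Identifiability

### A. Matrix case and a first obstruction

**Proposition 2.** If $d>R>K(L-1)$, then (1), with all terms nonzero, is never the only DCPD of $\mathcal T$.

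*Proof.* Take an atom $b$ not used in (1). The $K+R>KL$ vectors $e_i\otimes b$ and $a_r\otimes b_r$ are dependent, and any relation involves some $a_r\otimes b_r$. Eliminating this vector from (1) gives a DCPD that does not use $b_r$. ∎

For $K=1$ and $L=R$, this shows that the hypothesis $\operatorname{spark}(D)>R$ in [1, Propositions 1 and 3] should read $\operatorname{spark}(D)>R+1$, in agreement with [2]. The smallest example is $D=[e_1,e_2,e_1+e_2]$ with $R=2$.

The same failure occurs for any $K$ when all the $a_r$ are equal, even if $C$ has full column rank. A theorem that goes beyond the spark must therefore exclude some pairs $(A,C)$ allowed in [1]. We exclude a null set.

### B. DCPD uniqueness

**Theorem 1.** Let $D$ be any dictionary with $\operatorname{spark}(D)>k$, and let $S$ be any set of $R$ atoms.

(i) If $R<R^*$, the model on $S$ is identifiable.

(ii) If $R=R^*$, it is finitely identifiable.

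(iii) If $R>R^*$ and $b_r=(1,z_r,\dots,z_r^{k-1})^T$ with distinct nodes $z_r\in\mathbb F$, then for almost all $(A,C)$ the tensor (1) has infinitely many DCPDs. If $R>P$, the same holds for every dictionary with $L=k$.

By Proposition 1(b) and the inequality $2KM/n\ge\min(K,M)$, a simple sufficient condition for identifiability is
$$\operatorname{spark}(D)\ \ge\ \frac{K+M-1}{KM}\,R+3 .$$
Part (iii) shows that the coefficient of $R$ is optimal.

The strict inequality in (i) cannot be dropped in general. Take $L=k$, $M\ge R=K(k-1)+1$ and $d>R$. Then $h(R)=R$, so $R=R^*$ by Proposition 1(a), and Proposition 2 rules out uniqueness. For large spark we can say more about this last rank.

**Theorem 2.** Let $K\ge M\ge2$, $k\ge n$ and $R=R^*=P$. Put $\delta=kKM-Rn$.

(i) If $\delta\ge M-1$, the model is identifiable for every $D$ with $\operatorname{spark}(D)>k$ and every $S$.

(ii) If $\delta\ge1$, it is identifiable for almost every $D\in\mathbb F^{k\times d}$ and every $S$.

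(iii) If $\delta=0$, $\mathbb F=\mathbb C$, $L=k$ and $d>R$, it is not identifiable.

Consequently, for almost every complex dictionary with $d>R$ and $L\ge K+M-1$, the model is identifiable **if and only if $R(K+M-1)<KLM$**. The case $\min(K,M)=1$ is covered by Theorem 1 and Proposition 2.

For example, the simulations in [1] use $20\times50\times7$ tensors. If the dictionary has spark $51$, then $P=269$ and $\delta=6=M-1$. The guarantees compare as follows.

| Result | Atoms | Conclusion | Largest $R$ |
|---|---|---|---|
| [1, Proposition 3], corrected | any | unique | 49 |
| Unconstrained CPD | generic | unique | at most 93 |
| [9] | generic | finitely many | 244 |
| [8] | generic Vandermonde | unique | 259 |
| Theorems 1 and 2 | any | unique | **269** |

At $R=270$, identifiability fails for every such dictionary.

### C. Splitting the table

The **margin** of a row or column of $H(u,v)$ is its weight minus the sum of its entries. The weight and margin of a group of rows or columns are obtained by summation. The table is **admissible** if $h(u,v)\le\min(u,v)$. Equivalently, the row margins and the column margins both have nonnegative sum.

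**Lemma 1.** Consider $x$ copies of an integer $s$ and $y\ge1$ copies of an integer $-t<0$, with nonnegative total. If $y>s$ or $x+y>s+t$, they can be divided into two nonempty groups with nonnegative totals.

*Proof.* We have $xs\ge yt$, so $s\ge1$.

If $y\ge s$, then $x\ge t$. Take $t$ copies of $s$ and $s$ copies of $-t$. This group has total zero, and under either hypothesis its complement is nonempty.

If $y<s$, then $x+y>s+t$ gives $x>t$. Take a single copy of $s$. The rest has total $(x-1)s-yt\ge t(s-y)>0$. ∎

**Proposition 3.** In an admissible table with more than one cell, either the rows or the columns can be divided into two nonempty groups of nonnegative margin.

*Proof.* Suppose $K=1$. Column $j$ has margin $\min(v_j,k-u_1)$. The sum of these is nonnegative, so $u_1\le k$ and each of them is nonnegative. Any division of the columns works. The case $M=1$ is symmetric.

Let $K,M\ge2$. We may assume that some row and some column have negative margin, since otherwise any division on one side works. Rows of equal weight have equal margin, so there are both light and heavy rows, and likewise for columns. Let $q$ and $p$ be the light row and column weights. Let $\rho$ and $\sigma$ count the heavy rows and columns. The table is nonzero, so $k\le q+p+1$.

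*Case $k\le q+p$.* Here $h_{ij}=u_i+v_j-k$ in every cell. By symmetry assume $K\ge M$. Light and heavy rows have margins $s$ and $-t<0$ with $s+t=M-1<K$. Lemma 1 applies to the rows.

*Case $k=q+p+1$.* Here $h_{ij}=1$ where a heavy row meets a heavy column, and $h_{ij}=0$ elsewhere. By symmetry assume $q\le p$. Light rows and columns have margins $q$ and $p$, so the negative margins are the heavy ones. For a heavy column this says $p+1-\rho<0$. Hence $\rho>q$, and Lemma 1 applies to the rows with $y=\rho$ and $s=q$. ∎

### D. Tangent spaces

For two sets of atoms $S_1,S_2$, define
$$W(S_1,S_2)=\sum_{r\in S_1}a_r\otimes b_r\otimes\mathbb C^M+\sum_{r\in S_2}\mathbb C^K\otimes b_r\otimes c_r .$$
We view (1) as a map $f_S$ on $\Sigma^S$, with arguments $X_r=a_rc_r^T$. The image of its differential at $X$ is $W(S,S)$, which we abbreviate to $W$ or $W(X)$. It has dimension at most $Rn$.

**Proposition 4.** Let $|S_1|=u$, $|S_2|=v$ and $|S_1\cap S_2|=w$. If $h(u,v)\le w$, then for generic $a_r$ and $c_r$,
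$$\dim W(S_1,S_2)=uM+vK-w .$$

*Proof.* Each atom of $S_1\cap S_2$ contributes at most $K+M-1$ dimensions, so the right side is always an upper bound. The set where it is attained is Zariski open, and it suffices to find one point of it. We use induction on $K+M$.

If $K=M=1$, the hypothesis gives $|S_1\cup S_2|=u+v-w\le k$. These atoms are independent, as required.

Otherwise, $w\le\min(u,v)$ makes the table admissible. By Proposition 3 and symmetry, we may divide its rows into two nonempty groups of nonnegative margin. Denote their sizes by $K',K''$, their weights by $u',u''$, and their sums of entries by $h'\le u'$ and $h''\le u''$. The two groups are the tables $H(u',v)$ and $H(u'',v)$ for the formats $K'\times M$ and $K''\times M$.

Since $h'+h''\le w\le u'+u''$, we can write $w=w'+w''$ with
$$h'\le w'\le u',\qquad h''\le w''\le u'' .$$
Form $S_1'$ from $w'$ atoms of $S_1\cap S_2$ and $u'-w'$ atoms of $S_1\setminus S_2$. Its complement $S_1''$ in $S_1$ has $u''$ atoms, of which $w''$ lie in $S_2$.

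Write $\mathbb C^K=\mathbb C^{K'}\oplus\mathbb C^{K''}$. Take $a_r$ in the first summand for $r\in S_1'$ and in the second for $r\in S_1''$. Then $W(S_1,S_2)$ is the direct sum of $W(S_1',S_2)$ and $W(S_1'',S_2)$, each formed in its smaller format.

By induction, each summand has the stated dimension on a dense open set of the remaining parameters. On the intersection of these two sets, the total is
$$(u'M+vK'-w')+(u''M+vK''-w'')=uM+vK-w. \qquad ∎$$

In particular, $\dim W=Rn$ generically when $h(R)\le R$. For uniqueness we also need $W$ to determine the third factor. We say that $S$ has **property (F)** if, for generic $(A,C)$, all $r\in S$ and all $y\in\mathbb C^M$,
$$\mathbb C^K\otimes b_r\otimes y\subset W\quad\Longrightarrow\quad y\in\mathbb C\,c_r . \tag{F}$$

**Proposition 5.** Suppose the rows of $H(R+1,R)$ can be divided into two groups, each of positive weight and nonnegative margin. Then every set $S$ of $R$ atoms has property (F).

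*Proof.* Let the groups have sizes $K',K''$ and weights $u',u''$, so that $u'+u''=R+1$. Fix $r\in S$. Choose sets $S',S''$ of sizes $u',u''$ with union $S$ and intersection $\{r\}$. For an additional vector $x\in\mathbb C^K$, put
$$W^+=W+x\otimes b_r\otimes\mathbb C^M .$$

Take $a_s\in\mathbb C^{K'}$ for $s\in S'$. Take $x$ and all other $a_s$ in $\mathbb C^{K''}$. Then $W^+=W(S',S)\oplus W(S'',S)$, with $x$ in the role of $a_r$ in the second summand. Proposition 4 applies to the summands with $w=u'$ and $w=u''$. For a generic choice of this form,
$$\dim W^+=(R+1)(M-1)+RK=Rn+M-1 .$$

Hence $\dim W^+\ge\dim W+M-1$ for generic $(A,C,x)$. The space $\{y:\ x\otimes b_r\otimes y\in W\}$ then has dimension at most one, and it contains $c_r$. ∎

### E. From tangent spaces to uniqueness

**Proposition 6.** If $h(R)\le R$, the model on every set of $R$ atoms is finitely identifiable. If $h(R)<R$ and every set of $R$ atoms has property (F), all these models are identifiable.

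*Proof.* Let $J_S$ be the Zariski closure of the image of $f_S$. By Proposition 4, every $J_S$ with $|S|=R$ is irreducible of dimension $Rn$. Choose a dense open set $\Omega_S\subset\Sigma^S$ on which $\dim W=Rn$.

Under the second hypothesis, shrink $\Omega_S$ so that (F) and the following statement hold on it.

> (Q) The vectors $b_r\otimes c_r$, $r\in S$, are independent, and their span meets $b_s\otimes\mathbb C^M$ trivially for every $s\notin S$.

To see that (Q) is generic, note that a column of $H(R,R)$ with $v_j\ge k$ would contribute at least $R$ to $h(R)$. So $h(R)<R$ implies $R\le M(k-1)$. We may then take the $c_r$ to be coordinate vectors, each used at most $k-1$ times. At this point (Q) follows from the spark condition.

Let $Z$ be the Zariski closure of the union of the following sets, over all $S,S'$ of size $R$:

1. the tensors having a DCPD with fewer than $R$ terms or with a repeated atom;
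2. the sets $f_S(\Sigma^S\setminus\Omega_S)$ and $J_S\setminus f_S(\Sigma^S)$;
3. the singular locus of $J_S$;
4. the intersections $J_S\cap J_{S'}$ with $J_S\ne J_{S'}$.

Each has dimension less than $Rn$. For the first, this holds because matrices of rank at most two form a variety of dimension less than $2n$. There are finitely many sets, so the tensor (1) lies outside $Z$ for generic $(A,C)$.

Let $\mathcal T\in J_S\setminus Z$. Every DCPD of $\mathcal T$ is a point $X'\in\Omega_{S'}$ for some $S'$ with $J_{S'}=J_S$. The map $f_{S'}$ is an immersion at $X'$. Its fibre over $\mathcal T$ is thus a discrete algebraic set, hence finite. This proves the first claim. Comparing dimensions also shows that
$$W(X')\text{ is the tangent space of }J_S\text{ at }\mathcal T. \tag{4}$$

For the second claim, suppose $\mathcal T=f_S(X)=f_{S'}(X')$, with factors $a_r,c_r$ and $a'_s,c'_s$. Put
$$\mathcal T_\lambda=\sum_{r\in S}\lambda_r\,a_r\otimes b_r\otimes c_r,\qquad Q'=\operatorname{span}\{b_s\otimes c_s':\ s\in S'\}.$$
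For generic $\lambda$ we have $\mathcal T_\lambda\notin Z$, since this holds at $\lambda=(1,\dots,1)$. As $\mathcal T_\lambda\in J_S=J_{S'}$, it follows that $\mathcal T_\lambda=f_{S'}(X'')$ for some $X''$.

Rescaling the terms does not change $W$. Applying (4) at $\mathcal T_\lambda$ and at $\mathcal T$ gives
$$W(X'')=W(X)=W(X').$$
By (F) at $X'$, each third factor $c''_s$ of $X''$ is a multiple of $c'_s$. Thus $\mathcal T_\lambda\in\mathbb C^K\otimes Q'$ for generic $\lambda$, and by linearity for all $\lambda$.

Therefore $b_r\otimes c_r\in Q'$ for every $r\in S$. Statement (Q) at $X'$ forces $S=S'$. Property (F) now gives $c'_r=c_r$ after rescaling, and the independence in (Q) gives $a_r'=a_r$. ∎

*Proof of Theorem 1(i) and (ii).* Part (ii) is the first claim of Proposition 6.

Let $R<R^*$. By Proposition 1(a), $h(R)<R$ and $H(R+1,R+1)$ is admissible. It remains to check (F), which is trivial if $K=M=1$.

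In an admissible table no weight exceeds $k$. Indeed, a column with $v_j>k$ would alone have sum greater than $u$, and similarly for rows. Rows and columns of weight zero therefore contain only zeros. Deleting them leaves an admissible table. It has more than one cell, because $R+1\ge2$ and $KM>1$.

Apply Proposition 3 to this table, and exchange the first and third modes if necessary so that it is the rows that are divided. After restoring the deleted rows and columns, we have two groups of rows, each of positive weight and nonnegative margin. Passing to $H(R+1,R)$ lowers one column weight, which cannot decrease a row margin. Proposition 5 gives (F), and Proposition 6 concludes. ∎

### F. Vandermonde dictionaries are the worst case

Let $b(z)=(1,z,\dots,z^{k-1})^T$ and $b_r=b(z_r)$. Linear forms on $\mathbb C^{K\times k\times M}$ correspond bijectively to $K\times M$ polynomial matrices $\Phi$ of degree less than $k$, through
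$$x\otimes b(z)\otimes y\ \longmapsto\ x^T\Phi(z)\,y .$$
Such a form vanishes on $W$ exactly when
$$a_r^T\Phi(z_r)=0\quad\text{and}\quad\Phi(z_r)c_r=0\qquad(r\in S). \tag{5}$$

*Proof of Theorem 1(iii).* It suffices to show that $\dim W<Rn$ generically. Near almost every real or complex point, $f_S$ then has constant rank less than $Rn$, so its fibres have positive dimension. If $R>P$ and $L=k$, the inequality is immediate for any dictionary.

Now let $R>R^*$, so that $h(R)>R$. Write $R=qK+\rho=pM+\sigma$ with $0\le\rho<K$ and $0\le\sigma<M$. Since $h(R)>0$, we have $k\le q+p+1$. If $k\le q+p$, then (3) gives $Rn>kKM$ and we are done. So assume $k=q+p+1$, in which case $h(R)=\rho\sigma$.

Let $E$ be the space of polynomial vectors $\xi(z)\in\mathbb C^K$ of degree at most $q$ with $a_r^T\xi(z_r)=0$ for all $r$. Then
$$\dim E\ge K(q+1)-R=K-\rho .$$
For generic $A$, no nonzero element of $E$ has degree less than $q$. This is an open condition, and it holds when the $a_r$ are coordinate vectors, each used at least $q$ times. Thus an element of $E$ is determined by its coefficient of $z^q$. In the same way, $C$ defines a space $E'$ of vectors $\eta(z)\in\mathbb C^M$ of degree at most $p$, with $\dim E'\ge M-\sigma$.

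The products $\Phi=\xi\eta^T$ have degree at most $k-1$ and satisfy (5). Their coefficients of $z^{k-1}$ show that they span a space of dimension at least $(K-\rho)(M-\sigma)$. Hence
$$\dim W\le(q+p+1)KM-(K-\rho)(M-\sigma)=R(K+M)-\rho\sigma<Rn. \qquad ∎$$

### G. The last rank

In the setting of Theorem 2, Proposition 1(c) shows that $H(R,R)$ and $H(R+1,R)$ have entries $u_i+v_j-k$. In particular, $h(R)=R-\delta$.

*Proof of Theorem 2(i) and (iii).* If $\delta\ge M-1$, then $h(R)<R$ and
$$h(R+1,R)=R-\delta+M\le R+1 .$$
The row margins of $H(R+1,R)$ thus have nonnegative sum. Light and heavy margins differ by $M-1<K$. The rows can therefore be divided into two nonempty groups of nonnegative margin, by Lemma 1 if some margin is negative and trivially otherwise. Both groups have positive weight, since $R\ge K$. Propositions 5 and 6 give (i).

If $\delta=0$ and $L=k$, every $J_{S'}$ is the whole tensor space. A generic tensor (1) then has a complex DCPD on every set of $R$ atoms, which gives (iii). ∎

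*Proof of Theorem 2(ii).* Here $1\le h(R)<R$, because $1\le\delta<n\le KM\le R$. Let $S=\{1,\dots,R\}$ and let the atoms vary. Consider the condition that $\dim W=Rn$ and the implication (F) holds for $r=1$. It is Zariski open in the atoms, $A$ and $C$.

If it holds at one point, then by symmetry every set of $R$ atoms of a generic dictionary has property (F), and Proposition 6 applies. We find such a point among Vandermonde atoms, using row-reduced polynomial matrices as in [13]. The weights $u_i,v_j$ and entries $h_{ij}$ below are those of $H(R,R)$.

*Step 1: new coordinates for $A$ and $C$.* Given distinct nodes and vectors $\alpha_r\in\mathbb C^K$, seek a $K\times K$ polynomial matrix $\Xi$ whose $i$th row is $z^{u_i}e_i^T$ plus terms of lower degree, with
$$\alpha_r^T\Xi(z_r)=0\qquad(r\in S).$$
For each column of $\Xi$ this is an $R\times R$ linear system. Call a family of $R$ vectors *standard* if it consists of $u_i$ copies of $e_i$ for each $i$. The system is invertible for standard $\alpha$, hence for generic $\alpha$.

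The polynomial $\det\Xi$ is monic of degree $R$ and vanishes at the $R$ nodes, so its roots are simple. Thus $\Xi(z_r)$ has rank $K-1$ and column space $\alpha_r^\perp=\{x:\alpha_r^Tx=0\}$. Let $a_r$ span its kernel. In the same way, vectors $\beta_r\in\mathbb C^M$ define a matrix $\Theta$ with row degrees $v_j$, and vectors $c_r$.

Up to scaling and a change of basis of $\mathbb C^K$, every $A$ near a standard family arises in this way. Indeed, solve $\Xi_0(z_r)a_r=0$, where the $(i,j)$ entry of $\Xi_0-\operatorname{diag}(z^{u_i})$ has degree less than $u_j$. This is again a square system, invertible near a standard family.

Row $i$ of $\Xi_0$ has degree $u_i$. The matrix $G$ of leading row coefficients is unipotent, since its off-diagonal entries vanish unless $u_j>u_i$. So $\Xi_0G^{-1}$ has the required form, with kernel vectors $Ga_r$. Its left kernel vectors can be chosen near the standard family, where the first system is invertible.

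By Proposition 4, we conclude that $\dim W=Rn$ for generic nodes, $\alpha$ and $\beta$.

*Step 2: a linear form vanishing on $W$.* Put $\lambda_1=1$, and $\lambda_s=0$ for $s>h(R)+1$. Impose on the other $\lambda_s$ the square system
$$\sum_s\lambda_s\,\alpha_{s,i}\,\beta_{s,j}\,z_s^{\,l}=0\qquad(\text{all } i,j,\ \ 0\le l<h_{ij}). \tag{6}$$
Given a solution, define
$$\Psi(z)=\sum_s\frac{\lambda_s\alpha_s\beta_s^T}{z-z_s},\qquad \Psi_r=\sum_{s\ne r}\frac{\lambda_s\alpha_s\beta_s^T}{z_r-z_s},\qquad\Phi=\Xi^T\Psi\,\Theta .$$
The matrix $\Xi^T\alpha_s\beta_s^T\Theta$ vanishes to second order at $z_s$. Hence $\Phi$ is a polynomial, and
$$\Phi(z_r)=\Xi(z_r)^T\,\Psi_r\,\Theta(z_r).$$
In particular, (5) holds. By (6), $\Psi_{ij}(z)=O(z^{-h_{ij}-1})$ at infinity. Since $u_i+v_j-h_{ij}=k$, the degree of $\Phi$ is less than $k$.

It follows that $\mathbb C^K\otimes b_1\otimes y\subset W$ implies $\Phi(z_1)y=0$. It is thus enough that (6) be invertible and that the bilinear form $\Psi_1$ have rank $M-1$ on $\alpha_1^\perp\times\beta_1^\perp$. This is an open condition on the nodes, $\alpha$ and $\beta$. It does not involve $\Xi$ or $\Theta$, so we may check it at any point and then intersect with the dense open set of Step 1.

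*Step 3: one such point.* Let all entries of $\alpha_1$ and $\beta_1$ equal one. Partition $\{2,\dots,h(R)+1\}$ into sets $S_{ij}$ of size $h_{ij}$, and take $(\alpha_s,\beta_s)=(e_i,e_j)$ for $s\in S_{ij}$. Then (6) decouples into invertible Vandermonde systems, whose solution gives
$$\Psi_{ij}(z)=\frac1{z-z_1}\prod_{s\in S_{ij}}\frac{z_1-z_s}{z-z_s},\qquad(\Psi_1)_{ij}=-\sum_{s\in S_{ij}}\frac1{z_1-z_s}.$$
Different cells use different nodes, so the entries of $\Psi_1$ with $h_{ij}>0$ vary independently.

If some $h_{ij}$ vanish, they are exactly those where a light row meets a light column. As $h(R)>0$, there is then a heavy row or a heavy column. Suppose $i_0$ is a heavy row; the other case is symmetric. For each light column $j$, the set $S_{i_0j}$ has a single element $s$, and $\lambda_s=-1$. Add to $\alpha_s$ any vector supported on the light rows. This leaves (6) unchanged and gives arbitrary values to the missing entries in column $j$ of $\Psi_1$.

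So $\Psi_1$ can be a generic $K\times M$ matrix. Since $K\ge M$, it then has rank $M-1$ on $\alpha_1^\perp\times\beta_1^\perp$. ∎

### H. Existence of the best approximation

Proposition 4 of [1] shows that a best DCPD approximation with distinct atoms exists, for arbitrary data, when $R<\operatorname{spark}(D)$. For data close to the model, existence extends to the ranks above.

**Corollary 1.** Let $\mathbb F=\mathbb R$, and assume the hypotheses of Theorem 1(i), 2(i) or 2(ii). For almost all $(A,C)$ there is $\varepsilon>0$ with the following property. If $\|\mathcal E\|_F<\varepsilon$, then $\mathcal T+\mathcal E$ has a unique best approximation in Frobenius norm by a DCPD with at most $R$ terms. It uses exactly the atoms of $S$, and its terms differ from those of (1) by $O(\|\mathcal E\|_F)$.

*Proof.* Take $\mathcal T=f_S(X)\notin Z$, as in Proposition 6. A small neighbourhood of $\mathcal T$ avoids $Z$ and every $J_{S'}\ne J_S$. In it, the tensors that have a complex DCPD are the points of the manifold $J_S$, and each has only one. The map $f_S$ is a local isomorphism onto $J_S$ at $X$, so this DCPD uses $S$ and depends analytically on the tensor. If the tensor is real, its DCPD equals its own conjugate and is real.

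Near $\mathcal T$, the real model is therefore an embedded submanifold parametrized by $f_S$. Any point of the model at least as close to $\mathcal T+\mathcal E$ as $\mathcal T$ lies within $2\|\mathcal E\|_F$ of $\mathcal T$. For small $\mathcal E$, the tubular neighbourhood theorem gives a unique nearest point, depending smoothly on $\mathcal E$. ∎

## V. Conclusions

The largest rank at which the spark alone guarantees finitely many DCPDs is exactly $R^*$, and the DCPD is unique at every smaller rank. Vandermonde dictionaries are the worst case. When $k\ge K+M-1$, every dictionary reaches the parameter count $P$, with uniqueness up to $P-1$.

Uniqueness at the single rank $R=R^*$ is only partly settled. It holds in the cases of Theorem 2(i) and (ii), and it fails in the examples above with $h(R)=R$. We expect that $h(R)<R$ suffices for every dictionary, but we have not proved this. The guarantees hold for almost all $(A,C)$, and they do not provide an efficient algorithm near the threshold.

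## References

[1] J. E. Cohen and N. Gillis, "Dictionary-based tensor canonical polyadic decomposition," arXiv:1704.00541, 2017.

[2] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] J. E. Cohen, "Dictionary-based low-rank approximations and the mixed sparse coding problem," arXiv:2111.12399, 2021.

[4] J. B. Kruskal, "Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

[5] I. Domanov and L. De Lathauwer, "Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL," arXiv:1405.6238, 2014.

[6] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[7] M. Sørensen and L. De Lathauwer, "New uniqueness conditions for the canonical polyadic decomposition of third-order tensors," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

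[8] M. Sørensen and L. De Lathauwer, "Blind signal separation via tensor decomposition with Vandermonde factor: canonical polyadic decomposition," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[9] A. T. Blomenhofer and A. Casarotti, "On defectivity of joins, reducible secants and Fröberg's conjecture," arXiv:2509.10443, 2025. See also "Nondefectivity of invariant secant varieties," arXiv:2312.12335, 2023.

[10] H. Abo, G. Ottaviani and C. Peterson, "Induction for secant varieties of Segre varieties," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

[11] A. Casarotti and M. Mella, "From non defectivity to identifiability," arXiv:1911.00780, 2019.

[12] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, vol. 173, 2024.

[13] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.
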